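# Beyond Summed Coherence: Identifiability Thresholds for Multi-scale Low Rank Matrix Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ong and Lustig showed that a convex program separates a sum of block-wise low rank matrices when, at each scale, the weighted coherences with the other scales have $\ell_1$ norm below $1/2$. We determine how far this condition can be relaxed by changing the norm or the constant. For arbitrary partitions and reshape operators, neither can be improved by any method, for any number of scales $L\ge2$. For nested grids of submatrices, the $\ell_1$ norm can be replaced by the $\ell_2$ norm. On such grids the identifiability threshold in $\ell_s$ is exactly $2^{-1/4}$ for $1\le s\le2$, and it decays as $L^{1/(2s)-1/4}$ for $s>2$. The convex program reaches the critical exponent: with squared weights, it is exact on nested grids whenever the $\ell_2$ norm is at most $1/2$. We also give three-scale examples in which every pair of scales is arbitrarily incoherent, yet the program fails for all weights.

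## I. Introduction

Separating a signal into structured components requires that no component can imitate the others. For a low rank matrix plus a sparse matrix, Chandrasekaran et al. [1] quantified this with two coherence parameters. They proved that convex optimization succeeds when the product of the two is below $1/6$.

Ong and Lustig [2] extended this approach to $L$ components, each low rank on the blocks of its own partition. Their condition adds up the interference that a scale receives from all other scales. It therefore becomes more demanding as scales are added, which is the regime the model was designed for.

In this paper, we ask whether the interference has to be added up. We measure it in an $\ell_s$ norm and find the level at which two different decompositions can have the same sum. The answer depends on the geometry of the blocks:

| Partitions | Norm | Identifiability threshold |
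|---|---|---|
| arbitrary | $1\le s\le\infty$ | $\frac12(L-1)^{1/s-1}$ |
| nested grids | $1\le s\le 2$ | $2^{-1/4}$ |
| nested grids | $2<s\le\infty$ | $(L-1)^{1/(2s)-1/4}$, within a factor $2^{1/4}$ |

Section III treats arbitrary partitions, where the condition of [2] turns out to be optimal. Section IV treats nested grids and shows that the convex program attains the critical exponent $s=2$. Section V draws consequences for the regularization parameters. These include a noiseless guarantee for the parameters recommended in [2], valid for well separated block sizes, flat singular vectors and sufficiently few nonzero fine blocks.

### Related work

For low rank + sparse decomposition, Hsu et al. [3] and Chen et al. [4] strengthened [1] by comparing the number of corruptions per row and column with the *squared* row norms of the singular factors. We use this idea. Applying it to any number of scales with a fixed constant requires a different dual certificate, which we build from fine to coarse. The optimality criterion is the standard one from [1], [5].

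McCoy and Tropp [6] found sharp demixing thresholds for randomly oriented components. Agarwal et al. [7] proved minimax lower bounds for two components in noise. Neither work addresses the deterministic condition of [2]. For unions of orthonormal bases, the analogous tightness question was raised by Gribonval and Nielsen [8] and studied by Shen et al. [9]. As in that literature, our examples split a linear dependence into two halves.

## II. Problem Formulation

All matrices are real. We write $\|\cdot\|$ for the spectral or Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm.

Let $P_1,\dots,P_L$, with $L\ge 2$, be partitions of the entries. Each block $b$ has a reshape operator $R_b$ that arranges its entries as a matrix. Set
$$\|X\|_{(i)}=\sum_{b\in P_i}\|R_bX\|_{\rm nuc},\qquad \|X\|_{(i)}^*=\max_{b\in P_i}\|R_bX\|.$$
Given weights $\lambda_i>0$, the program of [2] is
$$\text{minimize }\sum_i\lambda_i\|X_i\|_{(i)}\quad\text{subject to}\quad\sum_iX_i=Y.\tag{1}$$
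It *recovers* a decomposition $X=(X_1,\dots,X_L)$ if $X$ is the unique minimizer for $Y=\sum_iX_i$.

A block $b\in P_i$ is *active* if $R_bX_i\neq0$. In that case $U_b,V_b$ denote the factors of the reduced SVD of $R_bX_i$. Let $T_i$ be the space of matrices that have the form $U_bA^\top+CV_b^\top$ on each active block of $P_i$ and vanish elsewhere. Let $E_i\in T_i$ equal $U_bV_b^\top$ on each active block. The coherence parameters of [2] are
$$\mu_{ij}=\max\{\|N\|^*_{(i)}:N\in T_j,\ \|N\|^*_{(j)}\le1\}.$$
For $p\in(0,\infty)^L$ and $1\le s\le\infty$, define
$$\rho_s(X,p)=\max_i\big\|(\mu_{ij}\,p_j/p_i)_{j\ne i}\big\|_{\ell_s}.$$
Theorem V.1 of [2] states that (1) recovers $X$ if $\rho_1(X,\lambda)<1/2$.

An *ambiguous pair* consists of two different decompositions $X,X'$, on the same partitions, with the same sum. The *identifiability threshold* is
$$c_s(L)=\inf\ \max\{\rho_s(X,p),\rho_s(X',p)\}.\tag{2}$$
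The infimum runs over all matrix sizes, partitions, reshape operators, vectors $p$ and ambiguous pairs. If $c<c_s(L)$, a decomposition with $\rho_s(X,p)\le c$ is determined by $Y$ and $p$. If $c>c_s(L)$, no method can recover all such decompositions.

## III. Theoretical Analysis for Arbitrary Partitions

The analysis in [2] uses no relation between the partitions. At that level of generality, its conclusion is the best possible.

**Theorem III.1.** *For every $L\ge2$ and $1\le s\le\infty$,*
$$c_s(L)=\tfrac12(L-1)^{1/s-1}.$$
*Below this threshold, (1) with $\lambda=p$ recovers $X$. Conversely, for every $\varepsilon>0$ there is an ambiguous pair whose coherence parameters are all at most $\frac1{2(L-1)}+\varepsilon$.*

The new part is the ambiguous pair, which uses non-nested blocks and random reshape operators. The recovery statement is that of [2]. One inequality used there needs correction, so Appendix A proves both parts.

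## IV. Theoretical Analysis for Nested Grids

### A. Grids and degrees

A *nested grid* is given by $L$ partitions of the rows and $L$ partitions of the columns, each refining the next. The blocks of scale $i$ are the products $I\times J$ of a row set and a column set of scale $i$, and $R_b$ extracts the submatrix. Dyadic square partitions are the standard example. Let $c_s^{\rm grid}(L)$ be the infimum (2) restricted to nested grids.

For $i<k$, the *degree* $d_{ki}$ is the largest number of active blocks of scale $i$ that lie in one block of scale $k$ and all have the same row set, or all have the same column set. Lemma B.1 shows that $d_{ki}\le\mu_{ki}^2$.

### B. Main results

**Theorem IV.1.** *Let $L\ge2$. For $1\le s\le2$, we have $c_s^{\rm grid}(L)=2^{-1/4}$. For $2<s\le\infty$,*
$$2^{-1/4}(L-1)^{\frac1{2s}-\frac14}\ \le\ c_s^{\rm grid}(L)\ \le\ (L-1)^{\frac1{2s}-\frac14}.$$
*Moreover, consider decompositions on nested grids that obey common bounds $\mu_{ij}\le\bar\mu_{ij}$, where $\bar\mu_{ij}\bar\mu_{ji}\le\kappa$ for $i\ne j$. If $\kappa<(2L-2)^{-1/2}$, they include no ambiguous pair. If $\kappa>L^{-1/2}$, they include one for a suitable grid and suitable $\bar\mu$.*

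Thus an $\ell_s$ condition with a constant independent of $L$ exists precisely when $s\le2$. The convex program reaches this endpoint.

**Theorem IV.2.** *On a nested grid, (1) recovers $X$ if, for every $k$,*
$$\sum_{i<k}d_{ki}\lambda_i\le\frac{\lambda_k}4\qquad\text{and}\qquad\mu_{ik}^2\lambda_k\le\frac{\lambda_i}4\quad\text{for all }i<k.\tag{3}$$
*In particular, if $\rho_2(X,p)\le1/2$, then (1) with $\lambda_i=p_i^2$ recovers $X$.*

Since $\rho_2\le\rho_1$, this covers every decomposition on a nested grid that [2] covers, after squaring the weights. Note that (3) contains no sum over coarser scales.

With two scales, the program also attains the sharp constant, unless the active fine blocks are isolated in their rows and columns.

**Proposition IV.3.** *On a two-scale nested grid, suppose that $\nu\ge\max\{\mu_{21},\sqrt{3/2}\}$ and $\nu\mu_{12}<1/\sqrt2$. Then (1) with $\lambda=(1,2\nu)$ recovers $X$. In particular, $\mu_{12}\mu_{21}<1/\sqrt2$ suffices when $d_{21}\ge2$.*

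For low rank + sparse decomposition, this is a small refinement of what the conditions of [3] yield. The two-scale example behind Theorem IV.1 is a rank-one matrix plus a sparse matrix. It shows that the constants $1/6$ in [1] and $1/4$ in [2] cannot be raised beyond $1/\sqrt2$.

## V. Consequences for Choosing Regularization Parameters

For an $n\times n$ matrix with nested square blocks of sides $m_1<\dots<m_L$, the weights recommended in [2] are
$$\lambda_i=2\sqrt{m_i}+\sqrt{\log(n^2/m_i)}.\tag{4}$$
Noiseless guarantees for them were left open there. Theorem IV.2 provides one. Below, $U_I$ denotes the rows of $U$ indexed by $I$.

**Corollary V.1.** *Let $m_1\ge2\log n$. Suppose that the factors of each active block of scale $k$ satisfy $\|U_I\|^2,\|V_J\|^2\le\gamma m_i/m_k$ for all its row sets $I$ and column sets $J$ of scale $i<k$. If*
$$m_{i+1}\ge(24\gamma)^2m_i\quad\text{and}\quad\sum_{i<k}d_{ki}\sqrt{m_i/m_k}\le\tfrac16$$
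*at all scales, then (1) with the weights (4) recovers $X$. In contrast, $\rho_1(X,\lambda)\ge2/3$ for these weights whenever $X_k\neq0$ for some $k\ge2$.*

Both inequalities in (3) have the right order. Also, for three scales, incoherence of each pair does not ensure that usable weights exist.

**Proposition V.2.**

1. *Already for $L=2$, the constant $1/4$ cannot be raised to $1$ in the first inequality of (3), or to $4$ in the second.*
2. *For every $\varepsilon>0$, some decomposition on a three-scale nested grid has $\mu_{ij}\mu_{ji}\le\varepsilon$ for all $i\ne j$ and does not minimize (1) for any positive weights.*

When $\varepsilon<1/2$, Theorem IV.1 shows that this last decomposition is the only one with its sum and its coherence bounds. The failure is therefore due to the program.

## VI. Discussion

Summing the interference between scales is necessary for arbitrary partitions. On nested grids it is enough to sum squares, and no higher power gives a condition independent of $L$.

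Several gaps remain. On nested grids with $s\le2$, our general guarantee for the convex program has constant $1/2$, whereas identifiability holds up to $2^{-1/4}$. For $s>2$, we do not show that the program matches the order of the threshold. Finally, Proposition V.2 leaves open whether a different efficient method succeeds under the pairwise condition of Theorem IV.1.

## Appendix A: Proof of Theorem III.1

Write $\mathcal P_T$ for the orthogonal projection onto $T$.

**Lemma A.1** (cf. [1], [5]). *Suppose that the sum $T_1+\dots+T_L$ is direct, and that some $Q$ satisfies $\mathcal P_{T_i}Q=\lambda_iE_i$ and $\|\mathcal P_{T_i^\perp}Q\|^*_{(i)}<\lambda_i$ for all $i$. Then (1) recovers $X$.*

*Proof.* Let $\sum_i\Delta_i=0$. By the subgradient inequality and $\sum_i\langle Q,\Delta_i\rangle=0$, the perturbation $\Delta$ increases the objective by at least
$$\sum_i\big(\lambda_i-\|\mathcal P_{T_i^\perp}Q\|_{(i)}^*\big)\|\mathcal P_{T_i^\perp}\Delta_i\|_{(i)}.$$
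This is positive unless every $\Delta_i\in T_i$, in which case $\Delta=0$. ∎

**Recovery.** Lemma A.1 of [2] asserts that $\mathcal P_{T_i}$ does not increase the spectral norm. This can fail. For $U=V=e_1$, the orthogonal matrix $\frac1{\sqrt3}\begin{pmatrix}1&\sqrt2\\ \sqrt2&-1\end{pmatrix}$ projects to a matrix of norm $2/\sqrt3$. We use instead
$$\|H\|^*_{(i)}<\lambda_i\quad\Longrightarrow\quad\|\lambda_iE_i-\mathcal P_{T_i}H\|^*_{(i)}<2\lambda_i.\tag{5}$$
Indeed, the matrix on the right equals $(\lambda_iE_i+\mathcal P_{T_i^\perp}H)-H$, and the bracket has dual norm at most $\lambda_i$.

If $\rho_s(X,\lambda)<\frac12(L-1)^{1/s-1}$, then $\rho_1(X,\lambda)<1/2$ by Hölder's inequality. Consider the tuples $Z_i\in T_i$ with $\|Z_i\|^*_{(i)}\le2\lambda_i$. For these, $H_i=\sum_{j\ne i}Z_j$ satisfies $\|H_i\|^*_{(i)}<\lambda_i$. By (5), the map $Z_i\mapsto\lambda_iE_i-\mathcal P_{T_i}H_i$ preserves this compact convex set. At a fixed point, $Q=\sum_iZ_i$ is a certificate.

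If $\sum_iN_i=0$ with $N_i\in T_i$, then $\max_i\|N_i\|^*_{(i)}/\lambda_i$ is at most half of itself. So the sum is direct, and Lemma A.1 applies. Two different decompositions cannot both be the unique minimizer, which gives the lower bound on $c_s(L)$.

**The ambiguous pair.** Let $\delta=1/(2L-2)$, and let $m$ be a large multiple of $2L-2$. Take labels $(j,\sigma,\eta)$ with $1\le j\le L$, $\sigma=\pm1$ and $\eta\in\{0,1\}$. Call two labels adjacent if they differ in both $j$ and $\sigma$, and create $\delta m^2$ entries for each adjacent pair. Each label has $2L-2$ neighbors, so it owns $m^2$ entries, which we call its *core*.

Arrange each core as an $m\times m$ matrix, uniformly at random and independently. The four cores with first label $j$ are disjoint, and we make them blocks of $P_j$. If block sizes should grow with $j$, place each core in the corner of a larger block filled with new entries. Then add enough further entries to complete every $P_j$, so that each additional block contains at most one of the entries created so far.

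With $\mathbf 1_{(j,\sigma,\eta)}$ the indicator of a core, set
$$X_j=\sum_\sigma\sigma\mathbf 1_{(j,\sigma,0)},\qquad X_j'=-\sum_\sigma\sigma\mathbf 1_{(j,\sigma,1)}.$$
Every core entry lies in two cores of opposite sign, so the two sums agree. By symmetry, it suffices to bound the coherences of $X$.

Let $u=m^{-1/2}(1,\dots,1)^\top$, and let $N\in T_j$ have dual norm at most $1$. On an active core $b'$, the matrix $N$ has the form $fu^\top+ug^\top$ with $\|f\|,\|g\|\le1$ and $|\langle f+g,u\rangle|\le1$. All entries of $N$ are at most $2/\sqrt m$ in magnitude, which handles the additional blocks.

A core $b$ of scale $i\ne j$ meets exactly one active core $b'$ of scale $j$. Let $(r_e,c_e)$ and $(r'_e,c'_e)$ be the positions of an entry $e$ in $b$ and in $b'$. On $b$ we have $x^\top Ny=\Psi(f,x,y)+\Psi'(g,x,y)$, where
$$\Psi(f,x,y)=m^{-1/2}\sum_{e\in b\cap b'}f(r'_e)\,x(r_e)\,y(c_e)$$
and $\Psi'$ uses $c'_e$ in place of $r'_e$. As trilinear forms, both have expectation $\delta\langle f,u\rangle\langle x,u\rangle\langle y,u\rangle$. Hence $\mu_{ij}\le\delta+o(1)$ follows once we show that, with probability tending to one,
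$$\sup_{\|f\|=\|x\|=\|y\|=1}|(\Psi-\mathbb E\Psi)(f,x,y)|=o(1).\tag{6}$$
The argument for $\Psi'$ is identical, and the number of pairs $b,b'$ is fixed.

We split coordinates into heavy and light ones, as in [10]. A given row or column of $b$ shares at least $k$ entries with a given row or column of $b'$ with probability at most $\binom{m^2}{k}m^{-2k}\le1/k!$. So, with probability tending to one, all these intersections have size at most $\log m$. Each slice of $\Psi$ then has row and column sums at most $m^{-1/2}\log m$. This gives
$$|\Psi(f,x,y)|\le m^{-1/2}\log m\,\|f\|_1\|x\|\|y\|,$$
and likewise with the $\ell_1$ norm on $x$ or on $y$. The same bounds hold for $\mathbb E\Psi$.

The coordinates of a unit vector that exceed $m^{-2/5}$ in magnitude have $\ell_1$ norm at most $m^{2/5}$. Deleting them from $f,x,y$ therefore changes $\Psi-\mathbb E\Psi$ by $O(m^{-1/10}\log m)$.

After this deletion, a transposition in either arrangement changes $\Psi$ by at most $4m^{-17/10}$. Expose the two arrangements in $2m^2$ steps. By Azuma's inequality, a deviation above $m^{-1/10}$ has probability at most $2\exp(-m^{6/5}/64)$. Take a union bound over the at most $21^{3m}$ triples from a $1/10$-net of the sphere. The norm of a trilinear form is at most $10/7$ times its maximum on such triples, so (6) follows.

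Taking $p=(1,\dots,1)$ and $m\to\infty$ gives $c_s(L)\le\delta(L-1)^{1/s}$. ∎

## Appendix B: Proof of Theorem IV.1

From here on, all partitions are nested grids. We use the block Schur test repeatedly: a matrix whose blocks have norm at most $z$, with at most $d$ nonzero blocks per block row and $d'$ per block column, has norm at most $z\sqrt{dd'}$.

For an active block $B$ of scale $k$ with factors $U,V$, and for $i<k$, put
$$\alpha_i=\max_I\|U_I\|,\qquad\beta_i=\max_J\|V_J\|,$$
where $I$ and $J$ range over the row and column sets of scale $i$ in $B$.

**Lemma B.1.**

1. *$d_{ki}\le\mu_{ki}^2$.*
2. *$\alpha_i,\beta_i\le\mu_{ik}\le\max_B(\alpha_i+\beta_i)$. If $\mu_{ik}<1$, then*
$$\alpha_i^2+\beta_i^2+2\alpha_i\beta_i\sqrt{1-\mu_{ik}^2}\le\mu_{ik}^2.\tag{7}$$
3. *Let $\Delta$ be supported on a union of finer blocks of $B$, of which at most $h_i$ of scale $i$ share a row set or share a column set. Then*
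$$\|U^\top\Delta\|_F^2+\|\Delta V\|_F^2\le\sum_{i<k}h_i(\alpha_i^2+\beta_i^2)\,\|\Delta\|_F^2.\tag{8}$$

*Proof.* 1) Suppose that $d$ active blocks share the row set $I$. Take a unit vector $x$ supported on $I$ and a right singular vector $v_b$ of each block. Then $\sum_bxv_b^\top\in T_i$ has block norms $1$ and norm $\sqrt d$. Columns are symmetric.

2) For $N\in T_k$, on $B$ we have $N=UU^\top N+(\mathrm{Id}-UU^\top)NVV^\top$. This gives the upper bound on $\mu_{ik}$.

Choose unit vectors $x,y$, supported on a row set and a column set of scale $i$, with $\|U^\top x\|=\alpha_i=\sin\theta$ and $\|V^\top y\|=\beta_i=\sin\phi$. Let $u,v$ be their normalized projections on the ranges of $U,V$. Testing $uy^\top$ and $xv^\top$ gives $\alpha_i,\beta_i\le\mu_{ik}$.

Now let $\mu_{ik}<1$. Write $x=u\sin\theta+u'\cos\theta$ and $y=v\sin\phi+v'\cos\phi$, with $u'\perp U$ and $v'\perp V$. If $\theta+\phi>\pi/2$, then
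$$N=xy^\top-\cot\theta\cot\phi\,(u\cos\theta-u'\sin\theta)(v\cos\phi-v'\sin\phi)^\top$$
has no $u'v'^\top$ term, so it lies in $T_k$. It satisfies $\|N\|=x^\top Ny=1$, contradicting $\mu_{ik}<1$.

Hence $\theta+\phi\le\pi/2$. Testing $uv'^\top+u'v^\top$ gives $\sin(\theta+\phi)\le\mu_{ik}$. The identity $\sin^2(\theta+\phi)=\alpha_i^2+\beta_i^2+2\alpha_i\beta_i\cos(\theta+\phi)$ now yields (7).

3) Each row of $\Delta$ is supported on a set $S$ with $\|V_S\|^2\le\sum_ih_i\beta_i^2$. Sum over the rows, and argue in the same way for the columns. ∎

**Proposition B.2.** *If $X,X'$ is an ambiguous pair with coherences $\mu,\mu'$, then for some $k$,*
$$\sum_{i<k}(\mu_{ki}^2+\mu_{ki}'^2)\max\{\mu_{ik},\mu'_{ik}\}^2\ge1.\tag{9}$$

*Proof.* Let $k$ be the largest scale with $X_k\ne X_k'$. Let $\Delta\ne0$ be the restriction of $X_k-X_k'$ to a block of that scale. Let $U,V$ and $U',V'$ be the two sets of factors on this block, taken to be empty if it is inactive. We have $(\mathrm{Id}-UU^\top)\Delta(\mathrm{Id}-V'V'^\top)=0$, and the same holds with the primes exchanged. Therefore
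$$2\|\Delta\|_F^2\le\|U^\top\Delta\|_F^2+\|\Delta V\|_F^2+\|U'^\top\Delta\|_F^2+\|\Delta V'\|_F^2.$$

Since the sums agree, $\Delta$ is supported on finer blocks that are active in $X$ or $X'$. So (8) holds for both sets of factors, with $h_i=d_{ki}+d'_{ki}\le\mu_{ki}^2+\mu_{ki}'^2$. If (9) fails, then $\mu_{ik},\mu'_{ik}<1$ whenever $h_i>0$. By (7) and (8), the right side above is then smaller than $2\|\Delta\|_F^2$, a contradiction. ∎

*Proof of Theorem IV.1.* **Lower bounds.** Suppose that both members of an ambiguous pair have $\rho_s\le c$. Then $\mu_{ik},\mu'_{ik}\le cp_i/p_k$, so the left side of (9) is at most $2c^4(L-1)^{\max\{0,1-2/s\}}$. Under the bounds $\bar\mu$, it is at most $2(L-1)\kappa^2$. This proves the identifiability claims.

**The example.** Fix integers $D_1\ge\dots\ge D_{L-1}\ge1$ and a large integer $t$. Use square blocks of side $t^{j-1}$ at scale $j$, in a matrix of side $t^{L-1}$. Select $2D_1$ single columns and, for $2\le j<L$, select $D_j$ column intervals of scale $j$. Place all selected sets in different intervals of scale $L-1$.

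Call a vector flat if it is a normalized indicator. Let $y_0,y_1$ be flat on the two halves of the single columns, and let $y_j$ be flat on the selected intervals of scale $j$. Put $y=y_0+\dots+y_{L-1}$, so that $\|y\|^2=L$. Let $u_j$ be flat on the first $t^{j-1}$ rows, and put $w=e_1/t$. For $2\le j<L$, define
$$\begin{aligned}X_1&=wy_1^\top,&X_j&=u_jy_j^\top,&X_L&=u_Ly^\top,\\ X_1'&=-wy_0^\top,&X_j'&=(u_j-w)y_j^\top,&X_L'&=(u_L+w)y^\top.\end{aligned}$$
The two sums agree. For $i<j<L$ and $l<L$, both decompositions satisfy
$$\mu_{ji}\le1,\qquad\mu_{Ll}\le\sqrt{D_l},\qquad\mu_{ij}=O(t^{-1/2}),\qquad\mu_{lL}\le(LD_l)^{-1/2}+O(t^{-1/2}).$$
The first two bounds follow from the placement of the active blocks and the Schur test. The last two follow from Lemma B.1(2). For the last one, note that a column interval of scale $l$ meets at most one selected set. It carries a fraction at most $1/(LD_l)$ of $\|y\|^2$ if that set has scale at most $l$, and at most $1/t$ otherwise.

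All pairwise products of these bounds are at most $L^{-1/2}+o(1)$ as $t\to\infty$. This proves the claim about $\kappa$.

Next set
$$c=(L-1)^{1/(2s)}L^{-1/4},\qquad p_L=1,\qquad p_l=\frac1{c\sqrt{LD_l}}.$$
Row $L$ of the array $(\mu_{ij}p_j/p_i)$ has $\ell_s$ norm at most $(L-1)^{1/s}/(c\sqrt L)=c$. In row $l<L$, the last entry is at most $c+o(1)$, the entries in columns $i<l$ are at most $\sqrt{D_l/D_i}$, and the others are $o(1)$. Let $t\to\infty$, and then let every ratio $D_i/D_{i+1}\to\infty$. This gives $c_s^{\rm grid}(L)\le c\le(L-1)^{1/(2s)-1/4}$.

For $L=2$, we have $c=2^{-1/4}$. Append coarser scales to this example, with zero components and arbitrarily large $p_j$. This shows that $c_s^{\rm grid}(L)\le2^{-1/4}$ for every $L$. ∎

## Appendix C: Proof of Theorem IV.2

Put $p_i=\sqrt{\lambda_i}$. Write $b\prec B$ if $b\subseteq B$ and $b$ has the smaller scale. Call a matrix *valid* on a block if it satisfies the certificate conditions of Lemma A.1 there. On an inactive block of scale $i$, this just means that its norm is below $\lambda_i$.

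An *$i$-strip* of a block is obtained by restricting either its rows or its columns to one set of scale $i$. The induction carries a bound on strips, and this bound keeps the constants independent of $L$.

**Proposition C.1.** *Assume (3). For each active block $B$ of scale $k$, there is a matrix $Q^B$ supported on $B$ that is valid on $B$ and on every $b\prec B$. Its $i$-strips have norm at most $2p_ip_k$ for all $i\le k$.*

*Proof.* We use induction on $k$. Let $U,V,T$ be the factors and tangent space of $B$. By (3) and Lemma B.1, $\alpha_i,\beta_i\le p_i/(2p_k)$.

Let $\mathcal F$ be the family of maximal active blocks $b\prec B$, which may be empty. Its members are disjoint, and each already has a matrix $Q^b$. We will keep these matrices and fill in the rest of $B$.

Let $\mathcal K$ be the compact convex set of matrices $Z$ supported on $\bigcup\mathcal F$ such that, for each $b\in\mathcal F$ of scale $l$,

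- $\|Z_b\|\le\frac85\lambda_l$, and
- the $i$-strips of $Z_b$ have norm at most $3p_ip_l$ for all $i\le l$.

*Step 1: bounds on $Z\in\mathcal K$.* Let $B'\preceq B$ have scale $j$, and suppose that $B'\preceq b$ holds for no $b\in\mathcal F$. The Schur test at each scale gives
$$\|Z_{B'}\|\le\tfrac85\sum_{l<j}d_{jl}\lambda_l\le\tfrac25\lambda_j.\tag{10}$$
In particular, $\|Z\|\le\frac25\lambda_k$.

Fix a row set $I$ of scale $i<k$. Split the rows $I$ of $Z$ as $Z^{\rm f}+Z^{\rm c}$, where $Z^{\rm f}$ comes from the members of $\mathcal F$ of scale below $i$. Define $\tau\in[0,1]$ by $\sum_{l<i}d_{kl}\lambda_l=\tau^2\lambda_k/4$.

Within the rows $I$, the members of scale $l<i$ number at most $d_{kl}$ per block row. They number at most $d_{il}$ per block column, because such a column lies in a single block of scale $i$. By the Schur test and Cauchy–Schwarz,
$$\|Z^{\rm f}\|\le\tfrac85\sum_{l<i}\sqrt{d_{il}d_{kl}}\,\lambda_l\le\tfrac25\tau\,p_ip_k.\tag{11}$$
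At most $d_{kl}$ members of scale $l\ge i$ meet the rows $I$, each in an $i$-strip. Hence
$$\|Z^{\rm c}V\|\le\sum_{i\le l<k}d_{kl}\cdot3p_ip_l\cdot\frac{p_l}{2p_k}\le\tfrac38(1-\tau^2)\,p_ip_k.$$
Now $\frac25\tau+\frac38(1-\tau^2)\le\frac38+\frac8{75}<\frac12$. The same argument applies to a column set $J$ of scale $j<k$, so
$$\|(ZV)_I\|\le\tfrac12p_ip_k,\qquad\|(Z^\top U)_J\|\le\tfrac12p_jp_k.\tag{12}$$

*Step 2: the tangent correction.* Define
$$N=\lambda_kUV^\top-\mathcal P_TZ=U(\lambda_k\mathrm{Id}+U^\top ZV)V^\top-UU^\top Z-ZVV^\top.\tag{13}$$
Put $a=\alpha_ip_k/p_i$ and $a'=\beta_jp_k/p_j$, both of which are at most $1/2$. By (10) and (12),
$$\|N_{I\times J}\|\le\Big(\tfrac75aa'+\tfrac{a+a'}2\Big)p_ip_j\le0.85\,p_ip_j.\tag{14}$$
If $i=j$ and $\lambda_i\le\lambda_k$, then $\mu_{ik}\le1/2$, and (7) gives $a^2+a'^2\le1/4$. In this case
$$\|N_{I\times J}\|\le\Big(\tfrac7{40}+\tfrac{\sqrt2}4\Big)\lambda_i\le0.53\,\lambda_i.\tag{15}$$
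Writing $N=U\big(\lambda_kV^\top-U^\top Z(\mathrm{Id}-VV^\top)\big)-ZVV^\top$, we also obtain
$$\|N_I\|\le\big(\tfrac12\cdot\tfrac75+\tfrac12\big)p_ip_k=\tfrac65\,p_ip_k.\tag{16}$$

*Step 3: a fixed point.* Map $Z$ to the matrix that equals $Q^b-N_b$ on each $b\in\mathcal F$ and vanishes elsewhere. If $b$ has scale $l$, then $d_{kl}\ge1$, so $\lambda_l\le\lambda_k$ and (15) applies. Since $\|Q^b\|=\lambda_l$, the image has block norms at most $1.53\lambda_l$. By (14) and the induction hypothesis, its strips have norm at most $2.85p_ip_l$.

This affine map therefore preserves $\mathcal K$, and it has a fixed point $Z$. Set $Q^B=N+Z$.

*Step 4: validity.* On each $b\in\mathcal F$ we have $Q^B=Q^b$, so $Q^B$ is valid on and below $b$. On $B$ itself, $\mathcal P_TQ^B=\lambda_kUV^\top$ and $\|\mathcal P_{T^\perp}Q^B\|\le\|Z\|<\lambda_k$.

Any remaining block $B'\prec B$ is inactive. Let $j$ be its scale. If $\lambda_j\le\lambda_k$, then (10) and (15) give $\|Q^B_{B'}\|\le0.93\lambda_j$. Otherwise $\|Q^B_{B'}\|\le\|Q^B\|=\lambda_k<\lambda_j$.

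*Step 5: strips.* Consider rows $I$ of scale $i<k$. The members of $\mathcal F$ of scale at least $i$ that meet these rows occupy disjoint columns, and the induction hypothesis applies there. On the other columns, $Q^B$ equals $N+Z^{\rm f}$. Squared norms are subadditive under horizontal concatenation, so (11) and (16) give
$$\|Q^B_I\|^2\le\sum_{i\le l<k}4d_{kl}\lambda_i\lambda_l+\big(\tfrac65+\tfrac25\big)^2\lambda_i\lambda_k\le3.56\,\lambda_i\lambda_k<(2p_ip_k)^2.$$
Column strips are symmetric. The case $i=k$ follows from $\|Q^B\|=\lambda_k$. ∎

*Proof of Theorem IV.2.* Let $Q$ be the sum of $Q^B$ over all maximal active blocks. It is valid on and below these blocks. Any other block, of scale $j$ say, is inactive, and $Q$ has norm at most $\sum_{l<j}d_{jl}\lambda_l<\lambda_j$ on it.

To check directness, suppose that $\sum_iN_i=0$ with $N_i\in T_i$ not all zero. Let $k$ be the largest index with $N_k\ne0$, and let $\Delta\ne0$ be a block of $N_k$. It lies in the tangent space of that block and is supported on finer active blocks. By (7), (8) and (3),
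$$\|\Delta\|_F^2\le\|U^\top\Delta\|_F^2+\|\Delta V\|_F^2\le\sum_{i<k}d_{ki}\mu_{ik}^2\|\Delta\|_F^2\le\tfrac1{16}\|\Delta\|_F^2,$$
a contradiction. Lemma A.1 now gives recovery.

Finally, $\rho_2(X,p)\le1/2$ implies (3) for $\lambda_i=p_i^2$, because $d_{ki}\le\mu_{ki}^2$. ∎

## Appendix D: Remaining Proofs

*Proof of Proposition IV.3.* Let $Z\in T_1$ satisfy $\|Z\|_{(1)}^*\le2$, and put $N=2\nu E_2-\mathcal P_{T_2}Z$. On an active coarse block,
$$\|Z\|\le2\nu,\qquad\|(ZV)_I\|\le2\nu^2\beta_1,\qquad\|(Z^\top U)_J\|\le2\nu^2\alpha_1.$$
The hypotheses give $\nu^2(1-\mu_{12}^2)>1$. By the expansion in (13) and by (7), each fine block of $N$ has norm at most
$$2\nu^2(\alpha_1^2+\beta_1^2)+4\nu\alpha_1\beta_1\le2\nu^2\mu_{12}^2<1.$$
By (5), the map $Z\mapsto E_1-\mathcal P_{T_1}N$ has a fixed point with $\|Z\|^*_{(1)}<2$. Then $Q=N+Z$ is a certificate. Directness follows from $\mu_{12}\mu_{21}<1$. If $d_{21}\ge2$, then $\mu_{21}\ge\sqrt2$, so we may take $\nu=\mu_{21}$. ∎

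*Proof of Corollary V.1.* We have $2\sqrt{m_i}\le\lambda_i\le3\sqrt{m_i}$, and Lemma B.1 gives $\mu_{ik}^2\le4\gamma m_i/m_k$. Substituting these bounds yields (3). If $X_k\ne0$, then averaging over the row sets gives $\mu_{1k}\ge\alpha_1\ge\sqrt{m_1/m_k}$. Hence $\mu_{1k}\lambda_k/\lambda_1\ge2/3$. ∎

*Proof of Proposition V.2.* 1) Take the entries and the whole matrix as the two scales, with $\lambda=(1,D)$. Let $H$ be the $D\times D$ all-ones matrix. The decompositions $(H,0)$ and $(0,H)$ have equal cost, so neither is recovered. The first has $d_{21}\lambda_1=\lambda_2$ and $\mu_{12}=0$. The second has $d_{21}=0$ and $\mu_{12}^2\lambda_2\le4\lambda_1$.

2) Let $D\ge2$ and $t=D^6$, and use block sides $1,t,t^2$. Let the components be the indicators of the following sets:

- $X_1$: a $D^3\times D^3$ submatrix with at most one entry in each $t\times t$ block;
- $X_2$: a $D\times D$ submatrix inside one $t\times t$ block;
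- $X_3$: a $D\times D$ array of complete $t\times t$ blocks.

The Schur test and Lemma B.1 give
$$\mu_{21},\mu_{32}\le1,\qquad\mu_{31}\le D^3,\qquad\mu_{12},\mu_{23}\le2D^{-1/2},\qquad\mu_{13}\le2D^{-7/2}.$$
All three products are at most $2D^{-1/2}$, which is below $\varepsilon$ for large $D$.

If $X$ is a minimizer, then moving $X_i$ to scale $j$ cannot lower the cost. By the triangle inequality, $\lambda_i\|X_i\|_{(i)}\le\lambda_j\|X_i\|_{(j)}$. The moves $2\to1$, $3\to2$ and $1\to3$ give
$$\lambda_2\le D\lambda_1,\qquad\lambda_3\le D\lambda_2,\qquad D^3\lambda_1\le\lambda_3,$$
and these are incompatible. ∎
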